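\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,latexsym}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\by}{\mathbf y}
\newcommand{\one}{\mathbf 1}
\newcommand{\bphi}{{\boldsymbol\phi}}
\newcommand{\brho}{{\boldsymbol\rho}}
\newcommand{\bbeta}{{\boldsymbol\beta}}
\newcommand{\beps}{{\boldsymbol\varepsilon}}
\newcommand{\bPhi}{{\boldsymbol\Phi}}
\newcommand{\Proof}{\noindent\textbf{Proof. }}
\newcommand{\Qed}{\hfill$\Box$\medskip}
\newtheorem{THE}{Theorem}[section]
\newtheorem{LEM}{Lemma}[section]
\newtheorem{COR}{Corollary}[section]

\begin{document}
\title{Existence of Exact Rank Tests in a Linear Model\\ with a Nuisance Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the linear model with stationary autoregressive errors and an unknown innovation density, we ask when both nuisances can be removed exactly, at a finite sample size. For errors of order one, a nonconstant statistic with a nuisance-free null distribution exists for some sample size if and only if the set $\Theta$ of admitted autoregression coefficients is finite.

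For any order, let $\Theta$ lie in a fixed compact part of the stationarity region, with points at least $\Delta$ apart. Given a rational level, if $n\Delta^2$ is large, then every rank test aligned by least squares can be made exactly similar without randomization. Its decision is changed only where its $p$-value is within $O(1/(n\Delta^2))$ of the level.

If instead $\Theta$ is infinite (order one) or has an interior point (any order), we describe all similar tests. The nonrandomized ones are trivial, and those invariant to the intercept have power equal to size against every linear trend. With an unknown intercept, assuming symmetric innovations restores exactly one fair bit.
\end{abstract}

\section{Introduction}

Under \textit{i.i.d.} errors, the null distribution of a rank statistic is known exactly, whatever the error density. Autocorrelation destroys this property. A familiar case is the Mann--Kendall test for trend, for which several corrections are used in hydrology \cite{Yue}. It is natural to ask whether some other statistic can take over the role of the ranks when the errors are autoregressive.

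We consider the model
\begin{eqnarray}\label{model}
&&y_t=\beta_0+\mathbf x_t^{\top}\bbeta+\varepsilon_t,\qquad t=1,\ldots,n,\\
&&\varepsilon_t=\phi_1\varepsilon_{t-1}+\ldots+\phi_p\varepsilon_{t-p}+u_t,\qquad t=0,\pm1,\pm2,\ldots\nonumber
\end{eqnarray}
The regressors $\mathbf x_t\in\R^s$ are nonrandom and form the rows of $\mathbf X$. The innovations $u_t$ are \textit{i.i.d.} with mean zero and an unknown density $f$. The errors form the causal stationary solution, and $\bphi=(\phi_1,\ldots,\phi_p)^{\top}$ is an unknown point of a given nonempty subset $\Theta$ of the stationarity region. Any observed starting values are counted in $\by=(y_1,\ldots,y_n)^{\top}$. We study the hypothesis $\mathbf H_0:\bbeta=\mathbf 0$. Other hypotheses and confidence regions are obtained by replacing $\by$ with $\by-\mathbf X\mathbf b$. A test is \textit{similar} if its rejection probability under $\mathbf H_0$ is the same for all $(\beta_0,\bphi,f)$.

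Koul and Saleh \cite{KS} introduced the autoregression rank scores, and Hallin and Jure\v ckov\'a \cite{HJ} based asymptotically optimal tests on them. Jure\v ckov\'a et al.\ \cite{Metrika} used them to test $\mathbf H_0$. Jure\v ckov\'a, Koul and Picek \cite{JKP} used them to estimate $\bbeta$, with the aim of an inference invariant to the nuisance autoregression. The invariance of these scores is an algebraic identity: they do not change when a combination of the lagged columns is added to the response, the columns being held fixed. The distribution of those columns still depends on $\bphi$. Thus the identity does not decide whether a null \textit{distribution} can be free of $\bphi$.

Other methods do not decide this either. Residual ranks remove $f$ exactly and efficiently when $\bphi$ is specified \cite{HW,HWZ}. Sign-perturbed sums are exact for the whole parameter vector, including $\bphi$ \cite{Care}. Aligned rank tests, which estimate $\bphi$, are valid asymptotically \cite{HP}. Maximizing a $p$-value over $\bphi$ gives valid but conservative tests \cite{Dufour,BB}. Negative results for broad classes of $F$-type tests are proved in \cite{PP}. For a \textit{nonrandom} nuisance regression, on the other hand, Lei and Bickel \cite{LB} did construct an exact distribution-free test.

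The present paper shows that for a nuisance autoregression the answer depends on $\Theta$.
\begin{enumerate}
\item Let $\Theta$ be finite and $n$ large. More generally, $\Theta$ may be a grid in a compact set, with spacing a large multiple of $n^{-1/2}$ and thus with of the order of $n^{p/2}$ points. Then every rank test for known $\bphi$ has an exactly similar nonrandomized counterpart, which does not use the true $\bphi$ and takes the same decision with high probability (Theorem~\ref{T1}).
\item Let $p=1$ and $\Theta$ be infinite, or let $\Theta$ have an interior point. Then, for every $n$, the bounded statistics whose mean is free of $\bphi$ are only those for which this follows from stationarity alone (Theorem~\ref{T2}). This holds even if the mean may depend on $f$, and even if $f$ is confined to a small neighborhood of the normal density. The highest power of similar tests can then be computed for every design (Theorem~\ref{T3}).
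\end{enumerate}
For $p=1$ the two cases cover all sets $\Theta$.

Some classical ideas enter the proofs. Repeated correction of a test by its estimated null distribution is Beran's prepivoting \cite{Beran}; our iteration is of this kind, and we show that it converges to an exact solution. Randomization can always be removed for finitely many nonatomic distributions \cite{DWW}, but here each point of $\Theta$ carries an infinite-dimensional family. The negative part uses polarization in $f$, as in Halmos's treatment of \textit{i.i.d.} samples \cite{Halmos}. It also uses the principle that long averages along a polynomial curve of matrices acquire an extra invariance, known from homogeneous dynamics \cite{Shah}.

Section~2 fixes the notation and the conditions. Section~3 constructs the exact tests, and Section~4 treats infinite nuisance sets. Section~5 illustrates both results on trends and seasonal components.

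\section{Residual ranks and invariant statistics}

Put $N=n-p$ and $M=N!$. For $\bphi\in\R^p$, let $\mathbf e_{\bphi}(\by)\in\R^N$ be the vector of residuals
\[
y_t-\phi_1y_{t-1}-\ldots-\phi_py_{t-p},\qquad t=p+1,\ldots,n,
\]
and let $S_{\bphi}(\by)$ be their sum of squares about their mean. For finite $\Theta$, let $\widehat{\bphi}$ minimize $S_{\bphi}(\by)$ over $\Theta$, with ties resolved by a fixed ordering of $\Theta$.

A rank test for known $\bphi$ is given by numbering the $M$ possible rank vectors from the most to the least significant. The numbering is arbitrary and may depend on $\bphi$ and $\mathbf X$. The $p$-value $T_{\bphi}(\by)$ is the number of the rank vector of $\mathbf e_{\bphi}(\by)$, divided by $M$. Tied residuals are ranked in time order. The \textit{aligned} test uses $T_{\widehat{\bphi}}$.

A \textit{slice} is the set of all $\by\in\R^n$ with given $y_1,\ldots,y_p$. The map $\mathbf e_{\bphi}$ is an affine bijection of each slice onto $\R^N$, with unit Jacobian. The \textit{$\bphi$-orbit} of $\by$ consists of the points of its slice obtained by permuting $\mathbf e_{\bphi}(\by)$. An orbit is \textit{regular} if the residuals have no ties, so that it has $M$ points. The function $S_{\bphi}$ is constant on $\bphi$-orbits. Under $\mathbf H_0$ with true parameter $\bphi$, the $\bphi$-orbit of $\by$ is almost surely regular, and $\by$ is conditionally uniform on it.

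We use two alternative conditions on the nuisance set.
\begin{enumerate}
\item[\textbf{(P1)}] $\Theta$ is contained in a compact subset $\mathcal K$ of the stationarity region, and its points are at distance at least $\Delta\in(0,1]$ from each other.
\item[\textbf{(P2)}] $\Theta$ contains infinitely many points $(\phi,0,\ldots,0)^{\top}$, or has an interior point.
\end{enumerate}

The negative results need only a small class of densities. Let $f_0$ be the standard normal density and fix $\nu\in(0,1]$, as small as we please. Let $\mathcal F$ consist of the finite mixtures
\begin{equation}\label{class}
f(x)=(1-\nu)f_0(x)+\nu\sum_i c_if_0(x-a_i),\quad c_i\geq0,\quad \sum_ic_i=1,\quad\sum_ic_ia_i=0,
\end{equation}
and let $\mathcal F_{\rm sym}$ consist of its even members. All of them satisfy the smoothness and tail conditions of \cite{JKP}.

Write $\beps=(\varepsilon_1,\ldots,\varepsilon_n)^{\top}$. We call a bounded Borel function $g$ on $\R^n$ \textit{mean-invariant} over a class of densities if at least one of the following holds.
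\begin{enumerate}
\item[\textbf{(I1)}] For each $f$ in the class, $\E_{\bphi,f}\,g(\beps)$ does not depend on $\bphi\in\Theta$.
\item[\textbf{(I2)}] For each $\bphi\in\Theta$, $\E_{\bphi,f}\,g(\beps)$ does not depend on $f$ in the class.
\end{enumerate}
Obvious examples are the constants and the \textit{coboundaries}
\begin{equation}\label{cob}
(\mathrm dh)(\by)=h(y_1,\ldots,y_{n-1})-h(y_2,\ldots,y_n),\qquad h\ \mbox{bounded},
\end{equation}
which have mean zero under every stationary process. For $n=1$ we put $\mathrm dh=0$. A function is \textit{intercept-invariant} if it does not change when a multiple of $\one=(1,\ldots,1)^{\top}$ is added to its argument. Finally, $\mathbf B$ denotes the backshift matrix of the appropriate order: $(\mathbf B\mathbf v)_t=v_{t-1}$, with $v_0=0$.

\section{Exact rank tests for a finite nuisance set}

A statistic has a nuisance-free distribution if it takes each value equally often on almost every $\bphi$-orbit, for all $\bphi\in\Theta$. Each point lies on one orbit for each $\bphi$, so balancing one orbit disturbs many others. We first find disjoint regions, one for each $\bphi$, in which the corrections can be made. We then show that the disturbances die out.

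\subsection{Separation of the orbits by least squares}

The following bound holds on every regular orbit. This is why no condition on $f$ will be needed.

\begin{LEM}\label{L1}
Let $\mathcal K$ be a compact subset of the stationarity region. There are $c,C>0$, depending only on $\mathcal K$, with the following property. Let $\bphi\in\mathcal K$, $0<\Delta\leq1$ and $N\geq p+4$. Then all but a fraction $C/(N\Delta^2)$ of the points of any regular $\bphi$-orbit satisfy
\begin{equation}\label{gap}
S_{\brho}(\by)\geq\left(1+c\|\brho-\bphi\|^2\right)S_{\bphi}(\by)\quad\mbox{whenever}\quad\|\brho-\bphi\|\geq\Delta.
\end{equation}
\end{LEM}
\Proof Let $\by$ be uniform on the orbit, and let $\mathbf z$ be the centered vector $\mathbf e_{\bphi}(\by)$. After rescaling, $\|\mathbf z\|^2=S_{\bphi}=N$. Thus $\mathbf z$ is a random permutation of a fixed vector, and $\E\mathbf z\mathbf z^{\top}\leq2\mathbf I$. Put
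\[
\mathbf K_0=\mathbf I,\qquad \mathbf K_i=\mathbf B^i(\mathbf I-\phi_1\mathbf B-\ldots-\phi_p\mathbf B^p)^{-1},\quad 1\leq i\leq p.
\]
The absolute row and column sums of these matrices are bounded, uniformly in $N$ and $\bphi\in\mathcal K$. Solving the recursion shows that the lagged vector $(y_{t-i})_{t>p}$ equals $\mathbf K_i\mathbf z+\mathbf b_i$, where $\mathbf b_i$ is constant on the orbit. Let $\boldsymbol\Pi$ be the orthogonal projection on the span of $\one,\mathbf b_1,\ldots,\mathbf b_p$. With $\mathbf d=\bphi-\brho$ and $\mathbf K=\sum_{i=1}^pd_i\mathbf K_i$, we get
\begin{equation}\label{proj}
S_{\brho}\geq\|(\mathbf I+\mathbf K)\mathbf z\|^2-\|\boldsymbol\Pi(\mathbf I+\mathbf K)\mathbf z\|^2.
\end{equation}

Let $W_{ij}=\sum_{t\neq t'}(\mathbf K_i^{\top}\mathbf K_j)_{tt'}z_tz_{t'}$. With $s_4=\sum_tz_t^4\leq N^2$ and falling factorials $(N)_k$,
\[
\E z_1^2z_2^2=\frac{N^2-s_4}{(N)_2},\quad \E z_1^2z_2z_3=\frac{2s_4-N^2}{(N)_3},\quad \E z_1z_2z_3z_4=\frac{3N^2-6s_4}{(N)_4}.
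\]
In the expansion of $W_{ij}^2$, the terms with two or three distinct indices have absolute coefficients summing to $O(N)$. For the terms with four distinct indices the sum is $O(N^2)$. Hence $\E W_{ij}^2=O(N)$. Moreover, $\E\|\boldsymbol\Pi\mathbf K_i\mathbf z\|^2=O(1)$ and $\E\sum_{t>N-p}z_t^2=p$. Fix $\zeta\in(0,1)$. By Markov's inequality, outside an event of probability $O(1/(\zeta^2N\Delta^2))$,
\begin{equation}\label{good}
|W_{ij}|\leq\zeta N\Delta,\qquad\|\boldsymbol\Pi\mathbf K_i\mathbf z\|^2\leq\zeta N\Delta^2,\qquad\sum_{t>N-p}z_t^2\leq\zeta N
\end{equation}
for all $0\leq i,j\leq p$.

The matrix $\mathbf K$ has zero diagonal, so
\[
\|(\mathbf I+\mathbf K)\mathbf z\|^2=N+2\sum_{i\geq1}d_iW_{0i}+\sum_{i,j\geq1}d_id_jW_{ij}+\sum_t(\mathbf K^{\top}\mathbf K)_{tt}z_t^2.
\]
For $t\leq N-p$, the first $p$ entries below the diagonal in column $t$ of $\mathbf K$ are the image of $\mathbf d$ under a unit triangular matrix with bounded inverse. Hence $(\mathbf K^{\top}\mathbf K)_{tt}\geq c_0\|\mathbf d\|^2$ with $c_0=c_0(\mathcal K)>0$. For $\|\mathbf d\|\geq\Delta$, (\ref{proj}) and (\ref{good}) now give $S_{\brho}/N\geq1+(c_0-O(\zeta))\|\mathbf d\|^2$. It remains to choose $\zeta$ small. \Qed

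\subsection{Construction of the exact statistic}

\begin{THE}\label{T1}
Assume {\bf(P1)}. There is a constant $C$, depending only on $\mathcal K$, such that the following holds with $\delta=C/(n\Delta^2)$. Let $q$ be an integer with $2\leq q\leq1/\delta$, and let $T_{\bphi}$, $\bphi\in\Theta$, be arbitrary rank $p$-values. Then there is an intercept-invariant Borel function $T:\R^n\to G_q=\{1/q,2/q,\ldots,1\}$ such that, for every $\alpha\in G_q$:
\begin{enumerate}
\item[(i)] $\Prob(T\leq\alpha)=\alpha$ under $\mathbf H_0$, for all $\beta_0$, all $\bphi\in\Theta$ and all $f$;
\item[(ii)] $\{T_{\widehat{\bphi}}\leq\alpha-\delta\}\subset\{T\leq\alpha\}\subset\{T_{\widehat{\bphi}}\leq\alpha+\delta\}$;
\item[(iii)] under $\mathbf H_0$ with true parameter $\bphi\in\Theta$, the tests $\{T\leq\alpha\}$ and $\{T_{\bphi}\leq\alpha\}$ disagree with probability at most $2\delta$.
\end{enumerate}
\end{THE}
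\Proof We may assume that $\Theta$ has at least two points. For large $C$, the condition $q\delta\leq1$ implies $N\geq\max\{n/2,p+4,q\}$ and $N\Delta^2\geq1$. In particular $q$ divides $M$.

Let $\Omega_{\bphi}$ be the set of points which have a regular $\bphi$-orbit and satisfy the inequality in (\ref{gap}) for all $\brho\in\Theta\setminus\{\bphi\}$. On $\Omega_{\bphi}$ we have $\widehat{\bphi}=\bphi$, so these sets are disjoint. By Lemma~\ref{L1}, every regular $\bphi$-orbit $O$ satisfies
\begin{equation}\label{few}
|O\setminus\Omega_{\bphi}|\leq\delta M\leq M/q.
\end{equation}

\textit{The balancing map.} For a Borel function $U:\R^n\to G_q$, define $\mathcal BU$ as follows. Outside $\bigcup_{\bphi}\Omega_{\bphi}$ put $\mathcal BU=U$. For a regular $\bphi$-orbit $O$ put
\[
k_\alpha=\alpha M-|\{\by\in O\setminus\Omega_{\bphi}:\ U(\by)\leq\alpha\}|,\qquad\alpha\in G_q.
\]
By (\ref{few}) these integers are nonnegative and nondecreasing in $\alpha$, and $k_1=|O\cap\Omega_{\bphi}|$. List the points of $O\cap\Omega_{\bphi}$ by increasing $T_{\bphi}$, and let $\mathcal BU\leq\alpha$ hold on exactly the first $k_\alpha$ of them. This defines a Borel function with two properties.
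\begin{enumerate}
\item[(a)] If $\mathcal BU=U$ on $O$, then exactly $\alpha M$ points of $O$ have $U\leq\alpha$.
\item[(b)] If $U$ and $U'$ differ at $l$ points of $O\setminus\Omega_{\bphi}$, then $\mathcal BU$ and $\mathcal BU'$ differ at no more than $(q-1)l$ points of $O\cap\Omega_{\bphi}$. Indeed, each $k_\alpha$ with $\alpha<1$ moves by at most $l$.
\end{enumerate}
Start with $U_0=\lceil qT_{\widehat{\bphi}}\rceil/q$, and put $U_{j+1}=\mathcal BU_j$ and $T=\liminf_jU_j$. All these functions are intercept-invariant.

\textit{Convergence.} Property (b) allows the number of changes to grow. However, a change made in $\Omega_{\bphi}$ disturbs only orbits with a larger sum of squares, and we give these a much smaller weight. Put
\[
w(r)=\min\{r^{-N/4},r^{-N}\},\qquad v_{\bphi}=\sum_{\brho\in\Theta\setminus\{\bphi\}}w(S_{\brho}).
\]
Then $w(\lambda r)\leq\lambda^{-N/4}w(r)$ for $\lambda\geq1$. At most $O(k^p)$ points of $\Theta$ lie within distance $(k+1)\Delta$ of $\bphi$, and $\mathcal K$ is bounded. Hence on $\Omega_{\bphi}$,
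\begin{equation}\label{ratio}
\frac{v_{\bphi}}{w(S_{\bphi})}\leq\sum_{\brho\neq\bphi}\left(1+c\|\brho-\bphi\|^2\right)^{-N/4}\leq C_1\sum_{k\geq1}k^pe^{-c_1Nk^2\Delta^2}\leq\delta,
\end{equation}
provided that $C$ is large enough.

Fix a slice; all integrals below are over it. Let $E_j=\{U_{j+1}\neq U_j\}$, which is a subset of $\bigcup_{\bphi}\Omega_{\bphi}$, and put
\[
J_j=\sum_{\bphi\in\Theta}\int_{E_j\cap\Omega_{\bphi}}v_{\bphi}\,d\by.
\]
These numbers are finite. To see this, note that the quadratic part of $S_{\bphi}$ on the slice vanishes only on the multiples of $(\mathbf I-\sum_i\phi_i\mathbf B^i)^{-1}\one$. For $\brho\neq\bphi$ the two such vectors have first coordinate $1$ and are distinct, because $N>p$. Thus $S_{\bphi}+S_{\brho}$ has a positive definite quadratic part. On $\Omega_{\bphi}$ it follows that
\[
S_{\brho}\geq\tfrac12(S_{\bphi}+S_{\brho})\geq c_2\|\by-\by_0\|^2
\]
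for some $c_2>0$ and some point $\by_0$ of the slice. The function $w(c_2\|\cdot\|^2)$ is integrable on $\R^N$.

Permutations of the $\bphi$-residuals preserve the measure $w(S_{\bphi})\,d\by$. We may therefore integrate the orbitwise inequality (b) with respect to it. Together with (\ref{ratio}), this gives
\begin{eqnarray*}
J_{j+1}&\leq&\delta\sum_{\bphi}\int_{E_{j+1}\cap\Omega_{\bphi}}w(S_{\bphi})\,d\by\\
&\leq&\delta(q-1)\sum_{\bphi}\sum_{\brho\neq\bphi}\int_{E_j\cap\Omega_{\brho}}w(S_{\bphi})\,d\by\ =\ \delta(q-1)J_j.
\end{eqnarray*}
Since $\delta(q-1)<1$, we have $\sum_jJ_j<\infty$. The weights $v_{\bphi}$ are positive. By the Borel--Cantelli lemma, $U_j(\by)$ is therefore eventually constant for almost every $\by$ in the slice.

\textit{The three assertions.} Orbits are finite, so on almost every $\bphi$-orbit we have $T=U_j=\mathcal BU_j$ for large $j$. Property (a) and the conditional uniformity of $\by$ give (i).

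The $l$-th point of $O\cap\Omega_{\bphi}$ satisfies $l\leq MT_{\bphi}\leq l+\delta M$, while $(\alpha-\delta)M\leq k_\alpha\leq\alpha M$. Hence every $U_j$ satisfies the inclusions (ii) on $\Omega_{\bphi}$. Outside these sets $U_j=U_0$, which satisfies them everywhere. At each point $T$ equals some $U_j$, so (ii) follows.

Finally, on almost every orbit, $\{T\leq\alpha\}$ and $\{T_{\bphi}\leq\alpha\}$ cut out two initial segments of $O\cap\Omega_{\bphi}$. Both lengths lie between $(\alpha-\delta)M$ and $\alpha M$. With (\ref{few}) this proves (iii). \Qed

Neither stationarity nor moments of $u_t$ were used. It suffices that, given $y_1,\ldots,y_p$, the later innovations have an exchangeable joint density.

For $\alpha\in G_q$ and any design, $\{\mathbf b:T(\by-\mathbf X\mathbf b)>\alpha\}$ is a confidence region for $\bbeta$ with coverage exactly $1-\alpha$. If $n\Delta^2\to\infty$, then (iii) shows that the exact test has the same limiting power as the rank test with known $\bphi$, along every contiguous sequence of alternatives. It thus inherits any local asymptotic optimality of that test.

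\section{Invariant statistics for an infinite nuisance set}

Until Theorem~\ref{T2}, let $p=1$ and let $\Theta\subset(-1,1)$ be infinite. We treat together the \textit{general case}, with the class $\mathcal F$, and the \textit{symmetric case}, with the class $\mathcal F_{\rm sym}$. We shall derive a differential equation from mean-invariance, continue it analytically beyond the stationarity region, and let $\phi\to\infty$. All derivatives of bounded functions are understood in the sense of distributions.

\subsection{A differential equation for mean-invariant functions}

Put $\bPhi=\mathbf I-\phi\mathbf B$, of order $n$. Then $\bPhi\beps=(\varepsilon_1,u_2,\ldots,u_n)^{\top}$. If $\chi$ is the characteristic function of $f$, this vector has the characteristic function
\[
(\Psi_\phi\chi)(\boldsymbol\eta)=(\Gamma_\phi\chi)(\eta_1)\prod_{j=2}^n\chi(\eta_j),\qquad(\Gamma_\phi\chi)(x)=\prod_{k\geq0}\chi(\phi^kx).
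\]
Let $\mathcal S$ be the complex Schwartz space. Let $\mathcal X$ consist of all $\chi\in\mathcal S(\R)$ with $\chi(0)=1$ and $\chi'(0)=0$. In the symmetric case we also require $\chi$ to be even.

\begin{LEM}\label{L2}
Let $|\phi|,|\phi'|<1$, let $\Lambda,\Lambda'$ be tempered distributions on $\R^n$, and let $c$ be a constant. If
\[
\langle\Lambda,\Psi_\phi\chi\rangle=\langle\Lambda',\Psi_{\phi'}\chi\rangle+c
\]
for the characteristic functions of all densities of the class, then this holds for all $\chi\in\mathcal X$.
\end{LEM}
\Proof Let $\chi$ range over a subset of $\mathcal X$ that is bounded in $\mathcal S$. Fix $j\geq1$, and let $L\geq1$ bound $\chi$ and its first $j$ derivatives. Then
\[
|\chi(\phi^kx)|\leq b_k:=\min\{L,1+L|\phi^kx|\},\qquad\prod_kb_k\leq C(1+|x|)^C.
\]
By Leibniz's rule, the derivatives up to order $j$ of all partial products of $\Gamma_\phi\chi$ are bounded by $(L/(1-|\phi|))^j\prod_kb_k$. Splitting off the rapidly decreasing factor $\chi(x)$, we see that the partial products stay in a bounded subset of $\mathcal S$. On such a set, pointwise convergence implies convergence in $\mathcal S$. Hence $\chi\mapsto\langle\Lambda,\Psi_\phi\chi\rangle$ is continuous on $\mathcal X$. On each finite-dimensional complex affine subspace it is entire, being a locally bounded limit of polynomials.

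The class is convex, so the identity extends from simplices to the complex affine hull of its characteristic functions. This hull consists of all members of $\mathcal X$ which are finite linear combinations of the functions $e^{iax-x^2/2}$, $a\in\R$. These functions span a dense subspace of $\mathcal S$: if a tempered distribution annihilates them, its product with $e^{-x^2/2}$ has zero Fourier transform. Density is preserved when we pass to even functions or impose finitely many continuous affine constraints. So the hull is dense in $\mathcal X$. \Qed

Throughout, $\pi$ denotes a permutation of $\{1,\ldots,n\}$ with $\pi(1)=1$, acting by $(\pi\mathbf v)_i=v_{\pi(i)}$. In the general case, let $\mathcal G$ be the group of all such $\pi$. In the symmetric case, let $\mathcal G$ consist of all products $\pi\sigma$, where $\sigma$ is a diagonal matrix of signs. For $\gamma\in\mathcal G$ and \textit{every real} $\phi$, put
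\begin{eqnarray*}
&&\mathbf A_\gamma=\bPhi^{-1}\gamma\bPhi,\qquad D_j=\sum_{t\geq j}\phi^{t-j}\partial_t,\qquad\partial_t=\partial/\partial y_t,\\
&&P_\phi(\boldsymbol\eta)=\eta_1\prod_{j=2}^n\eta_j(\eta_1-\phi\eta_j)(\eta_1+\phi\eta_j).
\end{eqnarray*}
In the coordinates $\mathbf v=\bPhi\by$, the operator $D_j$ is $\partial/\partial v_j$.

\begin{LEM}\label{L3}
If $g$ is mean-invariant, then for every real $\phi$
\begin{equation}\label{pde}
P_\phi(D_1,\ldots,D_n)^{n+2}\sum_{\gamma\in\mathcal G}g(\mathbf A_\gamma\by)=0.
\end{equation}
\end{LEM}
\Proof Put $H_\phi(\mathbf v)=|\mathcal G|^{-1}\sum_\gamma g(\bPhi^{-1}\gamma\mathbf v)$. The law of $\bPhi\beps$ is $\mathcal G$-invariant. Hence $\E_{\phi,f}\,g(\beps)=\langle\Lambda_\phi,\Psi_\phi\chi\rangle$, where $\Lambda_\phi$ is the suitably normalized Fourier transform of $H_\phi$. It is also $\mathcal G$-invariant.

Fix $\phi\in\Theta$ such that $|\phi'|<\theta:=|\phi|$ for some $\phi'\in\Theta$. This excludes at most two points of $\Theta$. By Lemma~\ref{L2}, the function $\langle\Lambda_\phi,\Psi_\phi\chi\rangle$ on $\mathcal X$ is either constant or equal to $\langle\Lambda_{\phi'},\Psi_{\phi'}\chi\rangle$. We first show that
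\begin{equation}\label{supp}
\operatorname{supp}\Lambda_\phi\subset\{P_\phi=0\}.
\end{equation}

Let $P_\phi(\boldsymbol\eta^0)\neq0$. Choose an interval $I=[a_1,a_2]$ with $|\eta_1^0|$ in its interior, so short that $\theta a_2<a_1$ and $\theta|\eta_j^0|\notin I$ for $j\geq2$. Fix $r_0\in(\theta a_2,a_1)$ and a number $R$ larger than $a_2$ and all $|\eta_j^0|$. For a large integer $K$ put
\[
r=\theta^Kr_0,\qquad V=\{x:\ r/\theta<|x|<R,\ \theta|x|\notin I\}.
\]
The open set $V$ contains $\eta_2^0,\ldots,\eta_n^0$ and the intervals $\pm\theta^iI$, $0\leq i<K$. Take three smooth functions of compact support, all even in the symmetric case:
\begin{itemize}
\item $\omega$, supported in $|x|<r$ and equal to $1$ for $|x|\leq\theta^{K+1}a_2$;
\item $a$, supported in $a_1<|x|<a_2$;
\item $b$, supported in $V$.
\end{itemize}
Then
\[
\chi_\lambda(x)=\omega(x)+a(\phi^{-K}x)+\lambda b(x)
\]
belongs to $\mathcal X$. Its three terms are supported in $|x|<r$, in $r<|x|<r/\theta$ and in $|x|>r/\theta$, respectively.

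For $|x|<r$, the value $(\Gamma_\phi\chi_\lambda)(x)$ does not depend on $\lambda$. For $|x|\geq r$ there is exactly one $k\geq0$ with $r\leq|\phi^kx|<r/\theta$, and
\[
(\Gamma_\phi\chi_\lambda)(x)=\lambda^ka(\phi^{k-K}x)\prod_{0\leq i<k}b(\phi^ix).
\]
If $k>K$, this vanishes, because $a(\phi^{k-K}x)\neq0$ forces $\phi^{k-K-1}x\notin V$. Thus $\Psi_\phi\chi_\lambda$ is a polynomial in $\lambda$ of degree at most $K+n-1$. Its coefficients lie in $\mathcal S$, by interpolation. The coefficient of $\lambda^{K+n-1}$ is
\begin{equation}\label{top}
a(\eta_1)\prod_{0\leq i<K}b(\phi^i\eta_1)\prod_{j=2}^nb(\eta_j).
\end{equation}

A geometric sequence with ratio $\phi'$ has at most $K\log\theta/\log|\phi'|+O(1)$ terms in $V$, and at most one if $\phi'=0$. So for large $K$ the degree of $\Psi_{\phi'}\chi_\lambda$ is less than $K+n-1$. Under either (I1) or (I2), therefore, $\Lambda_\phi$ annihilates (\ref{top}).

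Let $b_0\in C_c^\infty(V)$ be even and equal to $1$ on $\pm\theta^iI$, $0\leq i<K$. Replace $b$ by $b+tb_0$. For large $t$, the middle product in (\ref{top}) has no zero on $\pm I$ and can be absorbed in the arbitrary function $a$. Hence
\[
\langle\Lambda_\phi,\ a\otimes(b+tb_0)^{\otimes(n-1)}\rangle=0.
\]
This is a polynomial identity in $t$, so it holds at $t=0$. By polarization and symmetry, $\Lambda_\phi$ annihilates all products $a\otimes b_2\otimes\cdots\otimes b_n$ with $b_j\in C_c^\infty(V)$. In the symmetric case the evenness of the factors is no restriction, since $\Lambda_\phi$ is even in each variable. Thus $\Lambda_\phi$ vanishes near $\boldsymbol\eta^0$, which proves (\ref{supp}).

The Fourier transform of a bounded function has order at most $n+1$. A distribution of order $k$ annihilates every test function whose derivatives up to order $k$ vanish on its support \cite[Theorem~2.3.3]{Hor}. Hence $P_\phi^{n+2}\Lambda_\phi=0$. As $P_\phi$ is homogeneous, this is (\ref{pde}) for the chosen $\phi$.

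For any real $\phi$, equation (\ref{pde}) is equivalent to
\[
\int H_\phi(\mathbf v)\,P_\phi(\partial/\partial\mathbf v)^{n+2}e^{-\|\mathbf v-\mathbf w\|^2/2}\,d\mathbf v=0\quad\mbox{for all }\mathbf w\in\R^n.
\]
After a change of variables, the left side is a finite sum of integrals of $g(\by)$ against a polynomial in $(\by,\phi)$ times $\exp(-\|\bPhi\by-\gamma\mathbf w\|^2/2)$. Since $\bPhi$ is invertible for every real $\phi$, these integrals are real-analytic in $\phi$ on the whole line. Their sum vanishes on an infinite bounded set, hence identically. \Qed

\subsection{The explosive limit}

\begin{LEM}\label{L4}
Let $n\geq2$ and let $g$ be bounded. Let $Q_\phi$ be differential operators in $\by$ of bounded order with constant coefficients. Suppose that the coefficients are continuous in $\phi$ and converge, as $\phi\to\infty$, to those of $\partial_1^k\partial_n^l$ with $k,l\geq1$. If
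\begin{equation}\label{hyp}
Q_\phi\sum_\pi g(\mathbf A_\pi\by)=0\quad\mbox{for all large }\phi,
\end{equation}
then $\partial_1\partial_ng=0$.
\end{LEM}
\Proof Choose a sequence $L\to\infty$ along which, for every $\pi$, the functions $\int_L^{L+1}g(\mathbf A_\pi\by)\,d\phi$ converge weakly$^*$ in $L^\infty$. Call the limits $G_\pi$. Clearly $G_{\rm id}=g$. We show that $\partial_nG_\pi=0$ for $\pi\neq{\rm id}$.

Write $\mathbf A=\mathbf A_\pi$, $\mathbf z=\mathbf A\by$ and $z_0=y_0=0$. Differentiation in $\phi$ gives $\mathbf A^{-1}\mathbf A'=\bPhi^{-1}\pi^{-1}(\mathbf B\mathbf A-\pi\mathbf B)$. So the vector $\mathbf c=\mathbf A^{-1}\mathbf A'\by$ has the coordinates
\[
c_t=\sum_{i:\,\pi(i)\leq t}\phi^{t-\pi(i)}w_i,\qquad w_i=z_{i-1}-y_{\pi(i)-1}.
\]
From $\bPhi\mathbf z=\pi\bPhi\by$ we get $z_i=y_{\pi(i)}+\phi w_i$. Therefore
\[
w_1=0,\qquad w_{i+1}=\phi w_i+y_{\pi(i)}-y_{\pi(i+1)-1}.
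\]
Let $m\geq2$ be the first index moved by $\pi$, so that $\pi(m)>m$. Put $\ell(\by)=y_{m-1}-y_{\pi(m)-1}$. This linear form is nonzero and does not involve $y_n$. The recursion gives $w_i=0$ for $i<m$, and $w_i=\phi^{i-m}(\ell+O(1/\phi))$ for $i\geq m$.

The maximum $d$ of $i-\pi(i)$ is positive. Suppose it is attained $\kappa$ times, and put $e=n-m+d$. All leading terms of $c_n$ have the same coefficient $\ell$, so they cannot cancel. Locally uniformly in $\by$,
\begin{equation}\label{field}
c_n=\phi^e(\kappa\ell+O(1/\phi)),\qquad c_t=O(\phi^{e-1})\quad(t<n).
\end{equation}

For $\psi\in C_c^\infty(\R^n)$ put $F(\phi)=\int g(\mathbf A\by)\psi(\by)\,d\by$, a bounded function of $\phi$. Since $|\det\mathbf A|=1$, we also have $F(\phi)=\int g(\mathbf z)\psi(\mathbf A^{-1}\mathbf z)\,d\mathbf z$. Differentiating this and using (\ref{field}),
\[
\phi^{-e}F'(\phi)=-\phi^{-e}\int g(\mathbf A\by)\,\mathbf c^{\top}\nabla\psi\,d\by=-\kappa\int g(\mathbf A\by)\,\ell\,\partial_n\psi\,d\by+O(1/\phi).
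\]
The integral of the left side over $[L,L+1]$ tends to zero, by partial integration. Hence $\partial_n(\ell G_\pi)=0$. Thus $\ell G_\pi$, and with it $G_\pi$, is almost everywhere a function of $y_1,\ldots,y_{n-1}$.

Now average (\ref{hyp}) over $[L,L+1]$ and pass to the limit. We obtain $\partial_1^k\partial_n^l\sum_\pi G_\pi=0$, that is, $\partial_1^k\partial_n^lg=0$. Let $\tilde g$ be any mollification of $g$; all its derivatives are bounded. Then $\partial_n^l\tilde g$ is a bounded polynomial in $y_1$, so $\partial_1\partial_n^l\tilde g=0$. Next, $\partial_1\tilde g$ is a bounded polynomial in $y_n$, so $\partial_1\partial_n\tilde g=0$. \Qed

\subsection{Description of all invariant statistics}

\begin{THE}\label{T2}
Assume {\bf(P2)}. Let $n\geq1$ and let $g$ be a bounded Borel function on $\R^n$.
\begin{enumerate}
\item[(i)] The function $g$ is mean-invariant over $\mathcal F$ if and only if
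\[
g=c+\mathrm dh\quad\mbox{a.e.}
\]
for a constant $c$ and a bounded $h$.
\item[(ii)] The functions $g(\beta_0\one+\cdot)$ are mean-invariant over $\mathcal F_{\rm sym}$ for all $\beta_0\in\R$ if and only if
\[
g=c+\mathrm dh+o\quad\mbox{a.e.},
\]
where moreover $o$ is bounded, intercept-invariant and odd: $o(-\by)=-o(\by)$.
\end{enumerate}
\end{THE}
\Proof The stated forms are sufficient, by stationarity and, in (ii), because $\beps$ and $-\beps$ have the same law. We prove that they are necessary.

\textit{Reduction to $p=1$.} Under (\ref{class}), $u_t$ is the sum of a standard normal variable and an independent variable with finitely many values. Given the latter variables, $\beps$ is normal, with a mean $\mathbf m(\bphi)$ and a nonsingular covariance matrix $\boldsymbol\Sigma(\bphi)$. In a complex neighborhood of any stationary $\bphi$, the moving average coefficients are holomorphic and decrease geometrically, uniformly. So $\mathbf m$ and $\boldsymbol\Sigma$ are holomorphic there, with bounds that do not depend on the conditioning. Hence $\E_{\bphi,f}\,g(\beps)$ is real-analytic on the stationarity region, which is connected. If $\Theta$ has an interior point, then (I1) and (I2) extend to the whole region. In either case of {\bf(P2)} we may thus take $p=1$ and $\Theta$ infinite.

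(i) We use induction on $n$. For $n=1$, equation (\ref{pde}) reads $g'''=0$, and a bounded polynomial is constant.

Let $n\geq2$. One factor of $P_\phi(D_1,\ldots,D_n)$ is $D_1-\phi D_2=\partial_1$. Each other factor, divided by a suitable monomial in $\phi$, tends to $\partial_n$ as $\phi\to\infty$. Lemmas~\ref{L3} and \ref{L4} give $\partial_1\partial_ng=0$. If $M_i$ denotes averaging the $i$-th variable over $[0,1]$, this means that $g=M_ng+M_1g-M_1M_ng$. So there are bounded $g_1,g_2$ with
\begin{equation}\label{step}
g=g_1(y_1,\ldots,y_{n-1})+g_2(y_2,\ldots,y_n)=(g_1+g_2)(y_1,\ldots,y_{n-1})-\mathrm dg_2.
\end{equation}
The function $g_1+g_2$ of $n-1$ variables has the same expectations as $g$, and the induction hypothesis applies to it.

(ii) For $n=1$, equation (\ref{pde}) shows that $g(\mu+y)+g(\mu-y)$ is constant in $y$ for each $\mu$. Mollify with an even kernel and differentiate twice at $y=0$. This gives $g''=0$, so $g$ is constant.

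Let $n\geq2$. Apply Lemma~\ref{L3} to $g(\mu\one+\cdot)$ and translate $\by$ by $-\mu\one$. Since $\mathbf A_\pi\one=\one$, we obtain for all real $\phi$ and $\mu$
\begin{equation}\label{sym}
P_\phi(D_1,\ldots,D_n)^{n+2}\sum_{\pi,\sigma}g\big(\mathbf A_{\pi\sigma}(\by+\mu\mathbf b_\sigma)\big)=0,\qquad\mathbf b_\sigma=\mathbf A_\sigma\one-\one.
\end{equation}
If $\sigma_{11}=1$, then
\[
(\mathbf b_\sigma)_t=2(\phi-1)\sum_{i\leq t:\ \sigma_{ii}=-1}\phi^{t-i}.
\]
If $\sigma_{11}=-1$, then $\mathbf b_\sigma=-\mathbf b_{-\sigma}-2\cdot\one$. Hence for $\sigma\neq\pm\mathbf I$ the last coordinate of $\mathbf b_\sigma$ has a higher degree in $\phi$ than all the others. After normalization, $\mathbf b_\sigma^{\top}\nabla$ therefore tends to $\partial_n$.

Choose a sequence $L\to\infty$ along which $(2L)^{-1}\int_{-L}^Lg(\cdot+2\mu\one)\,d\mu$ converges weakly$^*$. Its limit $\bar g$ is intercept-invariant. Apply $\prod_{\sigma\neq\pm\mathbf I}\mathbf b_\sigma^{\top}\nabla$ to (\ref{sym}), average over $|\mu|\leq L$, and let $L\to\infty$ with $\phi$ fixed. The terms with $\sigma\neq\pm\mathbf I$ disappear, because $\mathbf b_\sigma^{\top}\nabla$ acts on them as $\partial/\partial\mu$ and $g$ is bounded. The terms with $\sigma=\pm\mathbf I$ give (\ref{hyp}) for
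\[
g^*(\by)=g(\by)+\bar g(-\by).
\]
By Lemma~\ref{L4}, $\partial_1\partial_ng^*=0$. Averaging the translates of $g^*$ along $\one$ shows that $\partial_1\partial_n$ also annihilates $\bar g(\by)+\bar g(-\by)$. Put $o(\by)=\frac12(\bar g(\by)-\bar g(-\by))$. Then
\[
g(\by)-o(\by)=g^*(\by)-\tfrac12\big(\bar g(\by)+\bar g(-\by)\big)
\]
is annihilated by $\partial_1\partial_n$ and has the same expectations as $g$. Apply (\ref{step}) to it and use induction. \Qed

Thus a test that is similar for first order autoregressions with nearly normal innovations, and with $\phi$ in an arbitrarily short interval, is similar for \textit{all} stationary errors with a joint density. Nonrandomized procedures cannot achieve this.

\begin{COR}\label{C1}
Assume {\bf(P2)}, and let $T$ be a Borel function of $\by$ with values in a Euclidean space. Suppose that its null distribution is free of $\bphi\in\Theta$ for each $(\beta_0,f)$, or free of $f$ for each $(\beta_0,\bphi)$.
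\begin{enumerate}
\item[(i)] If $f$ ranges over $\mathcal F$, then $T$ is almost everywhere constant.
\item[(ii)] If $f$ ranges over $\mathcal F_{\rm sym}$, then $T$ is almost everywhere constant or takes two values, each with probability $1/2$.
\end{enumerate}
In particular, for $p=1$, a statistic with a nondegenerate null distribution free of $(\beta_0,\phi,f)$ exists for some $n$ if and only if $\Theta$ is finite. It then exists for all large $n$.
\end{COR}
\Proof Let $g$ be the indicator of an event determined by $T$. In case (i), $g=c+\mathrm dh$ a.e. Place $m\geq n$ independent normal variables on a circle, and sum this identity over the $m$ windows of length $n$. The coboundaries cancel, so $mc$ is an integer. Taking $m=n$ and $m=n+1$ shows that $c\in\{0,1\}$.

In case (ii), $g(\by)+g(-\by)$ is integer-valued and equals $2c$ plus a coboundary. The same argument gives $c\in\{0,\frac12,1\}$. The last assertion follows from (i) and Theorem~\ref{T1}. \Qed

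The second possibility in (ii) occurs for the sign of $y_2-y_1$. By (i), under {\bf(P2)} no nonrandomized confidence region for $\bbeta$ has a constant coverage in $(0,1)$, whatever the design. Likewise, no nonconstant estimator has a distribution free of $\bphi$ for every $f$.

This includes the estimator of \cite{JKP}. We note that its limit law also cannot be the $\bphi$-free one stated in Theorem~3.1 there. For $x_t=(-1)^t$, standard normal innovations, $\phi=-1/2$ and the median score, that theorem gives the asymptotic variance $\pi/2$. Generalized least squares with known $\phi$ has asymptotic variance $(1+\phi)^{-2}=4$, and every regression equivariant estimator differs from it by an independent term.

Two examples show the role of the assumptions. For $p=1$, the unbounded function $y_1y_2^2-y_1^2y_3$ satisfies (I1) and (I2) over $\mathcal F$, but is not of the form $c+\mathrm dh$. For $p=2$ and the infinite set $\Theta=\{(0,\phi)^{\top}:|\phi|<1\}$, the errors $\varepsilon_1,\varepsilon_2$ are \textit{i.i.d.} So {\bf(P2)} cannot be replaced by mere infiniteness when $p\geq2$.

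\section{Illustration: tests for trend and seasonality}

Under {\bf(P2)}, similar tests must be randomized. Theorem~\ref{T2} determines how powerful they can be. Let $n\geq2$, fix an alternative $\bbeta$, and put
\[
m_t=\mathbf x_t^{\top}\bbeta,\qquad d_t=m_{t+1}-m_t\quad(1\leq t<n).
\]
Let $k$ be the least positive integer such that $d_{t+k}=d_t$ whenever both sides are defined.

\begin{THE}\label{T3}
Assume {\bf(P2)}, and let $0<\alpha<1$. Power is evaluated at any fixed $(\bphi,f)$.
\begin{enumerate}
\item[(i)] Let $\tau$ be a possibly randomized test of size $\alpha$, similar over $\mathcal F$. The infimum over $\beta_0$ of its power at $\bbeta$ is at most $\min\{1,k\alpha\}$. If $k=1$ and $\tau$ is intercept-invariant, its power equals $\alpha$.
\item[(ii)] There are intercept-invariant similar tests $\tau_\lambda$ of size $\alpha$ whose power at $\lambda\bbeta$ tends to $\min\{1,k\alpha\}$ as $\lambda\to\infty$.
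\item[(iii)] For a test of size $\alpha$ similar over $\mathcal F_{\rm sym}$, the infimum in (i) is at most $2k\alpha$.
\end{enumerate}
\end{THE}
\Proof (i) By Theorem~\ref{T2}, $\tau=\alpha+\mathrm dh$. Extend $m_t$ to all $t\geq1$ with $k$-periodic increments, so that $m_{t+k}=m_t+c$ for some $c$. Put
\[
H_j(\beta_0)=\E\,h\big((\beta_0+m_{t+j}+\varepsilon_t)_{1\leq t<n}\big).
\]
By stationarity, the rejection probability at the mean vector $(\beta_0+m_{t+j})_{t\leq n}$ is $\alpha+H_j-H_{j+1}$, and it is nonnegative. Summing over $0\leq j<k$ shows that the power is at most
\[
k\alpha+H_0(\beta_0)-H_0(\beta_0+c),
\]
with equality for $k=1$. As $H_0$ is bounded, the average of this expression over $\beta_0=0,c,\ldots,Lc$ tends to $k\alpha$ as $L\to\infty$. Both assertions follow.

(ii) Take the values of $d_t$ as an alphabet. Regard each word $w$ of length $n-1$ as an edge from its prefix $w^-$ to its suffix $w^+$, both of length $n-2$. Traversing an edge forwards costs $\alpha$, and traversing it backwards costs $1-\alpha$. For $d=(d_1,\ldots,d_{n-1})$, let $h(v)$ be the least cost of a path from $d^+$ to the vertex $v$. By the triangle inequality,
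\[
\tau(w)=\alpha+h(w^-)-h(w^+)\in[0,1].
\]
A path from $d^+$ to $d^-$ with a backward step costs at least $1-\alpha$. A path of $l$ forward steps, followed by the edge $d$, is a closed walk. Repeating it spells an $(l+1)$-periodic sequence containing $d$, so $l+1\geq k$. Hence $\tau(d)\geq\min\{1,k\alpha\}$.

Define $\tau_\lambda(\by)=\tau(w)$, where $w_t$ is the letter nearest to $(y_{t+1}-y_t)/\lambda$. This test equals $\alpha$ plus a coboundary, so it is similar. Under $\lambda\bbeta$ we have $w=d$ with probability tending to one. Together with (i), this gives the limit.

(iii) By Theorem~\ref{T2}(ii), the test $\frac12(\tau(\by)+\tau(-\by))$ equals $\alpha$ plus a coboundary. It is at least $\tau/2$, and (i) applies to it. \Qed

Take $p=1$ and $\alpha=0.05$, and consider intercept-invariant tests. If $\Theta$ is infinite, a similar test detects a linear trend with probability exactly $0.05$, however steep the trend and however long the record. For a linear trend plus a quarterly or a monthly pattern, its power is at most $0.20$ or $0.60$, respectively.

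If $\Theta$ is a fixed finite grid, however fine, take $q=20$ and let $T_\phi$ be the Mann--Kendall $p$-value of the $\phi$-residuals. For large $n$, Theorem~\ref{T1} gives a nonrandomized test of size exactly $0.05$. Against contiguous trends it has the limiting power of the Mann--Kendall test prewhitened with the true coefficient.

\section{Conclusion}

A nuisance autoregression and an unknown innovation density can be removed together exactly when the autoregression ranges over a finite set and the sample is large. The set may even be a grid in a compact region with spacing a large multiple of $n^{-1/2}$. If $n\Delta^2\to\infty$, exactness costs no local asymptotic power. For first order errors, finiteness is also necessary. Under {\bf(P2)}, a similar test can use nothing about the errors beyond stationarity, so nonrandomized inference must be conservative or approximate.

Three questions remain open. The iteration of Section~3 works with orbits of $N!$ points, and we do not have an efficient algorithm for it. We have not determined how many nuisance values can be removed at a given $n$ when they are closer than $n^{-1/2}$. For $p\geq2$, the infinite sets that do not satisfy {\bf(P2)} are not classified.

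\end{document}
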